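# A Fixed-Parameter Approximation Scheme for the k-Disjoint Restricted Shortest Paths Problem in Acyclic and Nearly Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a digraph whose edges have nonnegative costs and delays. The $k$-disjoint restricted shortest paths ($k$RSP) problem asks for $k$ edge-disjoint $st$-paths of minimum total cost whose total delay is at most $D$. In the known approximation schemes that respect $D$ exactly, the exponent of the running time grows with $k$, even when $G$ is acyclic.

This paper removes $k$ from the exponent. For acyclic digraphs we give a randomized algorithm that never violates the delay bound and finds a $(1+\epsilon)$-approximate solution in time $2^{O(k)}\,\mathrm{poly}(L,1/\epsilon)$, where $L$ is the input length. It is therefore a fully polynomial scheme for $k=O(\log n)$. For a digraph given with a vertex order in which at most $p$ edges cross any cut backwards, the time is $2^{O(k+p)}\,\mathrm{poly}(L,1/\epsilon)$. For vertex-disjoint paths, the scheme is fixed-parameter tractable in $k$ on every class of bounded directed treewidth. The algorithm reads the delays one bit at a time. Its key ingredient is that the exponentially large table describing all nearly optimal solutions has rank $2^{O(k)}$ times a polynomial, and can be updated without being expanded.

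**Keywords:** $k$-disjoint restricted shortest paths, approximation scheme, fixed-parameter algorithm, bit scaling, low-rank tables.

## 1 Introduction

We study the following problem.

**Definition 1.** *(The $k$RSP problem) The input is a digraph $G=(V,E)$, distinct vertices $s,t$, an integer $k\ge1$, nonnegative rational costs $c(e)$ and delays $d(e)$, and a bound $D$. The task is to find edge-disjoint $st$-paths $P_1,\dots,P_k$ that minimize $\sum_i c(P_i)$ subject to $\sum_i d(P_i)\le D$.*

The problem models fault-tolerant multipath routing under a quality-of-service requirement. An algorithm has *bifactor ratio* $(\alpha,\beta)$ if its paths have total delay at most $\alpha D$ and total cost at most $\beta\,c(OPT)$, where $OPT$ is an optimal solution. Since the problem is NP-hard for $k=1$, the natural target is the ratio $(1,1+\epsilon)$.

We write $n=|V|$ and $m=|E|$, and $L$ for the length of the binary input. Parallel edges are allowed. We delete loops, edges entering $s$ and edges leaving $t$, and scale the delays to integers.

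### 1.1 Related Work

For $k=1$ there is a fully polynomial approximation scheme [8, 12]. Orda and Sprintson [15] gave bifactor algorithms for $k=2$. For general $k$, Guo [6] rounded a basic solution of the flow LP to obtain the ratio $(2,2)$, and refined this to $(\alpha,2-\alpha)$ for an instance-dependent $\alpha$. Guo, Liao, Shen and Li [7] obtained $(1+\epsilon,2+\epsilon)$ in polynomial time and $(1,2)$ in pseudo-polynomial time.

Randomized algebraic algorithms for exact matchings and flows [1, 13], combined with rounding as in [17], give the ratio $(1+\epsilon,1+\epsilon)$ for every $k$. These algorithms store delays as exponents of a polynomial. They must therefore either round the delays, which violates $D$, or take time polynomial in $D$ rather than in $\log D$.

Two approaches reach the ratio $(1,1+\epsilon)$. In acyclic digraphs one can round the costs and run a dynamic program over $k$-tuples of positions [5, 10], in time $m^{O(k)}\,\mathrm{poly}(L,1/\epsilon)$. In general digraphs, Zhao, Tao and Xiao [21] recently gave a deterministic scheme whose running time has exponent $O(k^4)$. Both are polynomial only for constant $k$. For some related problems such growth appears unavoidable: edge-disjoint paths between $k$ prescribed pairs is W[1]-hard in acyclic digraphs [20].

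### 1.2 Our Technique and Results

We give randomized algorithms with ratio $(1,1+\epsilon)$ and the following running times.

- **Acyclic digraphs:** $2^{O(k)}\,\mathrm{poly}(L,1/\epsilon)$ (Theorem 5).
- **Digraphs given with a vertex order in which at most $p$ edges cross any cut backwards:** $2^{O(k+p)}\,\mathrm{poly}(L,1/\epsilon)$ (Theorem 13).
- **Vertex-disjoint paths in digraphs of directed treewidth $\tau$:** $2^{O(k)}n^{O(\tau+1)}\,\mathrm{poly}(L,1/\epsilon)$ (Corollary 14).

To our knowledge, these are the first schemes with a strict delay bound whose exponent is independent of $k$, even for acyclic digraphs. We do not obtain such a scheme for arbitrary digraphs, nor a running time polynomial in $k$. The latter would solve minimum-weight exact bipartite matching with binary weights (Proposition 15), for which we know no polynomial algorithm.

After rounding the costs, we must minimize the delay among flows of one exact cost. We reveal the delays bit by bit, as in scaling algorithms for flows [2]. Those algorithms carry dual potentials from one phase to the next, but the exact cost constraint leaves no such certificate. We instead carry, for every cut, a table recording how all nearly optimal solutions cross it. Three facts make this efficient.

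1. Each table is the leading term of a product of two determinants of order $k$, so it has small rank.
2. The entries that determine a low-rank table can be chosen independently of the random point at which it is evaluated.
3. Each entry at a new point is a rational function of a constant number of entries that are already available.

Several ingredients are classical: the determinant formula for disjoint paths [11], the description of matrix products by ranks [4, 14], and their recovery from a skeleton of entries [16]. What is new is their use to keep a scaling algorithm from growing between phases.

Section 2 gives the scheme for acyclic digraphs, assuming one key lemma. Section 3 proves that lemma. Section 4 treats digraphs with cycles, and Section 5 concludes.

## 2 A $(1,1+\epsilon)$-Approximation Algorithm for Acyclic Digraphs

A *$k$-flow* is an edge set in which out-degree minus in-degree equals $k$ at $s$, $-k$ at $t$, and $0$ elsewhere. Every $k$-flow contains $k$ edge-disjoint $st$-paths of no greater cost or delay. We describe $k$-flows by moving tokens.

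**Definition 2.** *A schedule consists of a set $\Sigma$ of places, two subsets $S_{\rm in},S_{\rm out}\subseteq\Sigma$ of size $\kappa\ge1$, and a list of moves $1,\dots,M$. Move $j$ is a pair $(u_j,v_j)$ of distinct places, with an integer cost $c_j\ge0$ and an integer delay $d_j\ge0$. It is legal for a set $U$ of occupied places if $u_j\in U$ and $v_j\notin U$, and it then turns $U$ into $U-u_j+v_j$.*

*A run is a set $J\subseteq\{1,\dots,M\}$ whose moves, made in increasing order from $S_{\rm in}$, are all legal and end in $S_{\rm out}$. Its cost and delay are the sums over its moves.*

The main technical result is the following lemma, proved in Section 3. Its running time is polynomial in the *number of bits* of the delays.

**Lemma 3.** *Let a schedule have $\sum_j c_j=N$ and all $d_j<2^B$, and let $r$ be an integer. There is a randomized algorithm, running in time $2^{O(\kappa)}\,\mathrm{poly}(|\Sigma|,M,N,B)$, that returns either a run of cost exactly $r$ or "none". If a run of cost $r$ exists, then with probability at least $3/4$ it returns one of minimum delay.*

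Let $G$ be acyclic with integer costs. Its schedule has the places $E\cup\{s_1,\dots,s_k\}\cup\{t_1,\dots,t_k\}$, with $S_{\rm in}=\{s_1,\dots,s_k\}$ and $S_{\rm out}=\{t_1,\dots,t_k\}$. Let $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ be the sets of edges entering and leaving $v$, except that $\mathrm{In}(s)=S_{\rm in}$ and $\mathrm{Out}(t)=S_{\rm out}$.

The *block* of $v$ consists of all moves $(a,b)\in\mathrm{In}(v)\times\mathrm{Out}(v)$, in any order. Such a move has the cost and delay of $b$, which are zero if $b\in S_{\rm out}$. We list the blocks in topological order, so $\kappa=k$ and $M\le(m+k)^2$. For a run $J$, let $F(J)$ be the set of edges entered by its moves.

**Lemma 4.** *For every run $J$, the set $F(J)$ is a $k$-flow with the same cost and delay as $J$. Every $k$-flow arises in this way.*

*Proof.* All moves into an edge $e$ precede all moves out of $e$. Hence $e$ is entered at most once, since a second move would find it occupied. As $e$ is empty at the end, it is left exactly when it is entered. Each $s_i$ is left once and each $t_i$ is entered once. The moves made in the block of $v$ thus pair the used places of $\mathrm{In}(v)$ with those of $\mathrm{Out}(v)$, which is flow conservation.

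Conversely, given a $k$-flow, choose such a pairing at every vertex. The corresponding moves form a run. ∎

---

**Algorithm 1.** An approximation scheme for the $k$RSP problem.

**Input:** A $k$RSP instance and $0<\epsilon\le1$.
**Output:** $k$ edge-disjoint $st$-paths of total delay at most $D$, or "infeasible".

1. Compute a minimum-delay $k$-flow $F_0$. If there is none, or if $d(F_0)>D$, return "infeasible". Otherwise set $\mathcal C\leftarrow\{F_0\}$.
2. **For** each $\gamma\in\{c(e):e\in E\}$ **do**
   - (a) Keep only the edges with $c(e)\le\gamma$. Set $\hat c(e)=\lfloor m\,c(e)/(\epsilon\gamma)\rfloor$, or $\hat c(e)=0$ if $\gamma=0$.
   - (b) **For** $r=0,\dots,\lfloor m^2/\epsilon\rfloor$, use Lemma 3 to seek a minimum-delay $k$-flow $F$ with $\hat c(F)=r$. If one is returned and $d(F)\le D$, add it to $\mathcal C$.
3. Return $k$ edge-disjoint paths contained in a cheapest member of $\mathcal C$.

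---

**Theorem 5.** *On acyclic digraphs, Algorithm 1 runs in time $2^{O(k)}\,\mathrm{poly}(L,1/\epsilon)$. On a feasible instance it always returns $k$ edge-disjoint paths of total delay at most $D$. With probability at least $3/4$ their cost is at most $(1+\epsilon)c(OPT)$.*

*Proof.* Every member of $\mathcal C$ satisfies the delay bound. Consider the call in which $\gamma$ is the largest edge cost in $OPT$ and $r=\hat c(OPT)$. With probability at least $3/4$ it returns a flow $F$ with $\hat c(F)=r$ and $d(F)\le d(OPT)\le D$. If $\gamma=0$, then $c(F)=0$. Otherwise

$$c(F)\le\frac{\epsilon\gamma}{m}\,(r+m)\le c(OPT)+\epsilon\gamma\le(1+\epsilon)\,c(OPT).$$

Step 2 is reached only if $k\le m$. It makes polynomially many calls, each with $N\le Mm/\epsilon$ and with $B$ polynomial in $L$. ∎

Independent repetition makes the failure probability as small as desired.

## 3 Proof of Lemma 3

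The algorithm will check its output, so we may assume in the analysis that a run of cost $r$ exists. We also assume $M\ge1$. Put $Q=M+1$. All computations take place in a finite field $\mathbb F$ of characteristic 2, chosen in Section 3.2.

There are $B+1$ phases. In phase $i\in\{0,\dots,B\}$, move $j$ has *weight* $w_j=\lfloor d_j/2^{B-i}\rfloor$. Thus $w=0$ in phase $0$ and $w=d$ in phase $B$. The weights of the next phase are $w'=2w+\beta$ with $\beta\in\{0,1\}^M$. In phase $B$ we put $\beta=0$.

### 3.1 The Tables of a Phase

Fix a phase, and let $\mathrm{opt}$ be the minimum weight of a run of cost $r$. A run $J$ is *good* if it has cost $r$ and its *excess* $\delta=w(J)-\mathrm{opt}$ is at most $M$.

For $0\le j\le M$, the *head* of $J$ at time $j$ is $J\cap\{1,\dots,j\}$, and the rest of $J$ is its *tail*. The *state* of a good run at time $j$ is $\omega=(g,U)$. Here $U$ is the set occupied after the head. The *tag* $g=(\delta,\rho,q)$ consists of the excess, the cost $\rho$ of the head, and the weight $q$ of the head modulo $Q$. There are $(N+1)Q^2$ tags.

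**Lemma 6.** *If two good runs have the same state at time $j$, then the head of either one together with the tail of the other is a good run with that state.*

*Proof.* Both combinations are runs of cost $r$, and their weights are congruent to $\mathrm{opt}+\delta$ modulo $Q$. Each weight is at least $\mathrm{opt}>\mathrm{opt}+\delta-Q$, and hence at least $\mathrm{opt}+\delta$. The two weights sum to $2(\mathrm{opt}+\delta)$, so both equal $\mathrm{opt}+\delta$. ∎

Take variables $X=(X_1,\dots,X_M)$ and write $X^J=\prod_{l\in J}X_l$. For a tag $g$ and a tuple $a=(a_1,\dots,a_\kappa)\in\Sigma^\kappa$, define the *table*

$$f_j(X;g,a)=\sum\big\{X^J : J\text{ is good and has state }(g,\{a_1,\dots,a_\kappa\})\text{ at time }j\big\}.$$

An entry is zero if $a$ repeats a place. We also write $f_j(X;\omega)$ for the entry of a state $\omega$, and $f_j(x)$ for the table evaluated at a point $x\in\mathbb F^M$.

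For $0\le h<\kappa$, the *$h$-th flattening* of a table is the matrix with rows indexed by $(g,a_1,\dots,a_h)$ and columns indexed by $(a_{h+1},\dots,a_\kappa)$.

**Lemma 7.** *Every flattening of $f_j$ has rank at most $R=4^\kappa(N+1)^3Q^4$ over $\mathbb F(X)$.*

*Proof.* Take new variables $y,z$. Let $A_l$ be the $\Sigma\times\Sigma$ identity matrix with the additional entry $X_ly^{c_l}z^{w_l}$ in row $v_l$ and column $u_l$. Let $Y$ consist of the columns $S_{\rm in}$ of $A_j\cdots A_1$, and let $Y[a]$ consist of the rows $a_1,\dots,a_\kappa$ of $Y$.

Left multiplication by $A_l$ adds $X_ly^{c_l}z^{w_l}$ times row $u_l$ to row $v_l$. It changes the maximal minor on a row set $U$ only if $v_l\in U$ and $u_l\notin U$. In that case it adds the same multiple of the minor on $U-v_l+u_l$. There are no signs in characteristic 2, so induction on $j$ gives

$$\det Y[a]=\sum_J X^Jy^{c(J)}z^{w(J)}, \tag{1}$$

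where $J$ ranges over the subsets of $\{1,\dots,j\}$ that lead legally from $S_{\rm in}$ to $\{a_1,\dots,a_\kappa\}$.

Similarly, let $\tilde Y$ consist of the columns $S_{\rm out}$ of $A_{j+1}^{T}\cdots A_M^{T}$. Then $\det\tilde Y[a]$ is the corresponding sum over the subsets of $\{j+1,\dots,M\}$ that lead legally from $\{a_1,\dots,a_\kappa\}$ to $S_{\rm out}$.

Fix a tag $(\delta,\rho,q)$. Obtain $\Phi(a)$ from $\det Y[a]$ by taking the coefficient of $y^\rho$ and keeping the terms whose $z$-exponent is congruent to $q$ modulo $Q$. Obtain $\Psi(a)$ from $\det\tilde Y[a]$ in the same way, using $r-\rho$ and $\mathrm{opt}+\delta-q$.

Laplace expansion along the first $h$ rows writes $\det Y[a]$ as a sum of at most $2^\kappa$ products. In each product, one factor depends on $a_1,\dots,a_h$ and the other on $a_{h+1},\dots,a_\kappa$. Split the first factor according to its $y$-exponent, which must be at most $\rho$, and its $z$-exponent modulo $Q$. This shows that $\Phi$, as a matrix with these row and column indices, has rank at most $2^\kappa(N+1)Q$. The same holds for $\Psi$. Their entrywise product $\Phi\Psi$ therefore has rank at most $4^\kappa(N+1)^2Q^2$ over $\mathbb F(X,z)$.

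Every term of $\Phi(a)\Psi(a)$ comes from a run of cost $r$ whose weight is congruent to $\mathrm{opt}+\delta$ modulo $Q$. As in Lemma 6, this weight is at least $\mathrm{opt}+\delta$. Hence $z^{-(\mathrm{opt}+\delta)}\Phi\Psi$ has polynomial entries, and its value at $z=0$ is the part of the flattening of $f_j$ that belongs to our tag. Setting $z=0$ cannot increase the rank. Summing over the $(N+1)Q^2$ tags proves the lemma. ∎

### 3.2 Storing a Table

A *train* of width $W$ for a table $f$ over $\mathbb F$ is a representation

$$f(g,a_1,\dots,a_\kappa)=C_0(g)\,C_1(a_1)\cdots C_\kappa(a_\kappa)$$

by matrices with at most $W$ rows and columns. Each $C_0(g)$ is a row vector and each $C_\kappa(a)$ is a column vector. A train lets us evaluate any entry quickly. Widths add under sums of tables and multiply under entrywise products. A linear transformation of the tag coordinate changes only $C_0$.

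A *skeleton* of a nonzero table specifies, for each flattening $H_h$, a row set $I_h$ and a column set $K_h$ such that $H_h[I_h,K_h]$ is nonsingular of order $\operatorname{rank}H_h$. The next lemma is standard [4, 16]; we include its proof.

**Lemma 8.** *(a) A skeleton can be computed from a train in time polynomial in the size of the train.*

*(b) Given a skeleton whose submatrices have order at most $R$, a train of width at most $R$ can be computed from $\mathrm{poly}(R,|\Sigma|,\kappa)$ entries of the table, with as many field operations.*

*Proof.* (a) For $h=0,1,\dots$ we find at most $W$ row indices whose vectors $C_0(g)C_1(a_1)\cdots C_h(a_h)$ span all vectors of this form. To go from $h$ to $h+1$, extend the chosen indices by every place and apply Gaussian elimination. Treat the column indices in the same way, starting from the right. The submatrix of $H_h$ on the chosen rows and columns has the rank of $H_h$. Take a largest nonsingular submatrix of it.

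(b) Put $\Gamma_h=H_h[I_h,K_h]$. Since its order is the rank of $H_h$,

$$H_h=H_h[\,\cdot\,,K_h]\;\Gamma_h^{-1}\,H_h[I_h,\cdot\,].$$

Applying this identity for $h=0,\dots,\kappa-1$ in turn gives the train

$$C_0(g)=f(g,K_0)\Gamma_0^{-1},\qquad C_h(a)=f(I_{h-1},a,K_h)\Gamma_h^{-1}\ \ (0<h<\kappa),\qquad C_\kappa(a)=f(I_{\kappa-1},a).$$

Here $f(I_{h-1},a,K_h)$ is the matrix of entries indexed by a member of $I_{h-1}$, followed by $a$, followed by a member of $K_h$. ∎

Call a point *generic for $f_j$* if it is not a zero of any nonzero minor of any flattening of $f_j$. This has two consequences.

- **(G1)** At a generic point, the entry of $\omega$ is nonzero exactly when some good run has state $\omega$ at time $j$. Indeed, entries are minors of order one, and distinct runs give distinct monomials.
- **(G2)** A skeleton of $f_j$ at one generic point is a skeleton at every generic point. Indeed, the same submatrices are nonsingular at all such points.

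Fix a set $Z$ of $Q$ nonzero field elements with $1\in Z$. Choose $x\in\mathbb F^M$ uniformly at random, once for all phases. For $\zeta,\eta\in Z$, let $x[j,\zeta,\eta]$ be the point with coordinates

$$\zeta^{\beta_l}x_l\ \text{ for } l\le j,\qquad \eta^{\beta_l}x_l\ \text{ for } l>j,$$

where $\beta$ is the bit vector of the current phase. In particular $x[j,1,1]=x$.

**Lemma 9.** *There is a field $\mathbb F$ with $\log|\mathbb F|\le2^{O(\kappa)}\,\mathrm{poly}(|\Sigma|,M,N,B)$ for which the following holds with probability at least $3/4$. In every phase, and for all $j,\zeta,\eta$, the point $x[j,\zeta,\eta]$ is generic for $f_j$.*

*Proof.* A table has $\Omega=(N+1)Q^2|\Sigma|^\kappa$ entries. By Lemma 7, each of its $\kappa$ flattenings has at most $R\,\Omega^{2R}$ nonzero minors, each of degree at most $RM$. The tables do not depend on $x$, and each of the $(B+1)Q^3$ points in question is uniformly distributed. A nonzero polynomial of degree $\Delta$ vanishes at a uniform point with probability at most $\Delta/|\mathbb F|$ [18]. The failure probability is thus at most

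$$(B+1)\,Q^3\,\kappa R^2M\,\Omega^{2R}/|\mathbb F|.$$

Let $|\mathbb F|$ be the least power of two that makes this at most $1/4$. ∎

The field $\mathbb F$ can be constructed in time polynomial in $\log|\mathbb F|$ [19]. From now on we assume that the event of Lemma 9 holds.

### 3.3 Moving the Tables to New Points

The following lemma is the central step. It evaluates the tables at new points using only their values at $x$, with no reference to earlier phases.

**Lemma 10.** *Given trains for $f_0(x),\dots,f_M(x)$, we can compute trains of width at most $R$ for all tables $f_j(x[j,\zeta,\eta])$ with $0\le j\le M$ and $\zeta,\eta\in Z$. The number of field operations is polynomial in $R$, $|\Sigma|$, $M$, $\kappa$ and the given widths.*

*Proof.* Compute skeletons of the given tables by Lemma 8(a). By (G2), they are also skeletons at the new points. By Lemma 8(b), it therefore suffices to evaluate single entries at the new points. Entries whose tuple repeats a place are zero, so we consider only states.

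Write $f_j(\omega)=f_j(x;\omega)$. Fix $\zeta$ and $\eta$, and put

$$\phi_j=f_j(x[j,\zeta,1]),\qquad \psi_j=f_j(x[j,1,\eta]).$$

Define $\lambda_j(\omega)=\phi_j(\omega)/f_j(\omega)$ and $\mu_j(\omega)=\psi_j(\omega)/f_j(\omega)$. If $f_j(\omega)=0$, set both to zero. By (G1), no good run has state $\omega$ at time $j$ in that case.

By Lemma 6, the good runs with state $\omega$ at time $j$ are all combinations of a set of heads with a set of tails. So $f_j(X;\omega)$ is a sum over heads times a sum over tails. Rescaling the first $j$ coordinates multiplies the first sum by $\lambda_j(\omega)$. Rescaling the other coordinates multiplies the second sum by $\mu_j(\omega)$. Hence

$$f_j(x[j,\zeta,\eta];\omega)=\lambda_j(\omega)\,\mu_j(\omega)\,f_j(\omega). \tag{2}$$

It remains to compute $\phi_j$ and $\psi_j$.

For $j\ge1$ and $\omega=(g,U)$, let $\sigma_j(\omega)$ be the sum of $x^J$ over the good runs that have state $\omega$ at time $j-1$ and skip move $j$. Then

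$$\sigma_j(\omega)=\begin{cases}f_j(\omega)&\text{if move } j\text{ is legal for }U,\\ f_{j-1}(\omega)&\text{otherwise.}\end{cases} \tag{3}$$

In the first case $v_j\notin U$, so every run with state $\omega$ at time $j$ has skipped the move. In the second case, every run with state $\omega$ at time $j-1$ must skip it.

Let $\omega^+$ be the state to which move $j$ takes $\omega$, and let $\omega^-$ be the state that move $j$ takes to $\omega$. Each is unique if it exists. We claim that

$$\phi_j(\omega)=\lambda_{j-1}(\omega)\,\sigma_j(\omega)+\zeta^{\beta_j}\,\lambda_{j-1}(\omega^-)\,\big(f_j(\omega)-\sigma_j(\omega)\big), \tag{4}$$

$$\psi_{j-1}(\omega)=\mu_j(\omega)\,\sigma_j(\omega)+\eta^{\beta_j}\,\mu_j(\omega^+)\,\big(f_{j-1}(\omega)-\sigma_j(\omega)\big), \tag{5}$$

where a term is omitted if $\omega^-$ or $\omega^+$ does not exist.

To prove (4), divide the good runs with state $\omega$ at time $j$ into two groups.

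1. Those that skip move $j$ contribute $\sigma_j(\omega)$ at $x$. By Lemma 6, they combine *every* head of $\omega$ at time $j-1$ with those of its tails that omit $j$. Rescaling the first $j$ coordinates multiplies their sum by $\lambda_{j-1}(\omega)$.
2. Those that make move $j$ contribute $f_j(\omega)-\sigma_j(\omega)$ at $x$. They combine every head of $\omega^-$ at time $j-1$ with those of its tails that contain $j$. Their sum is multiplied by $\lambda_{j-1}(\omega^-)\,\zeta^{\beta_j}$.

The proof of (5) is symmetric. It divides the runs with state $\omega$ at time $j-1$ in the same way, and applies Lemma 6 at time $j$ to $\omega$ and $\omega^+$.

We have $\phi_0=f_0(x)$. Given a train for $\phi_{j-1}$, Equations (3) and (4) evaluate any entry of $\phi_j$. Lemma 8(b) then gives a train for $\phi_j$, which is used in the next step. In the same way, (5) gives trains for $\psi_{M-1},\dots,\psi_0$, starting from $\psi_M=f_M(x)$. Finally, (2) and Lemma 8(b) give the required trains. ∎

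### 3.4 Passing to the Next Phase

Let $\mathrm{opt}'$ and $f'_j$ denote the optimum and the tables for the weights $w'=2w+\beta$.

**Lemma 11.** *Given $\mathrm{opt}$ and the trains produced by Lemma 10, we can compute $\mathrm{opt}'$ and trains of width at most $Q^2R$ for $f'_0(x),\dots,f'_M(x)$, with $\mathrm{poly}(R,|\Sigma|,M,\kappa)$ operations.*

*Proof.* Since $0\le\beta(J)\le M$ for every run $J$, we have $2\,\mathrm{opt}\le\mathrm{opt}'\le2\,\mathrm{opt}+M$. A good run of the next phase thus satisfies $w'(J)\le2\,\mathrm{opt}+2M$, which gives $w(J)\le\mathrm{opt}+M$. So it is also good in the current phase.

Let $f_j^{b,b'}$ be the part of $f_j(x)$ contributed by the runs whose head has $\beta$-sum $b$ and whose tail has $\beta$-sum $b'$. Then

$$f_j(x[j,\zeta,\eta])=\sum_{b,b'=0}^{M}\zeta^b\eta^{b'}f_j^{b,b'}.$$

Since $|Z|=M+1$, interpolation expresses each $f_j^{b,b'}$ as a linear combination of the $Q^2$ tables on the left. A run counted in $f_j^{b,b'}$ with tag $(\delta,\rho,q)$ has new weight $2(\mathrm{opt}+\delta)+b+b'$. The new weight of its head is congruent to $2q+b$ modulo $Q$.

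Using $j=M$, we can therefore compute, for each integer $T$ between $2\,\mathrm{opt}$ and $2\,\mathrm{opt}+M$, the sum of $x^J$ over all runs of cost $r$ and new weight $T$. This sum is zero for $T<\mathrm{opt}'$. For $T=\mathrm{opt}'$ it is an entry of $f'_M(x)$, and it is nonzero by (G1). This identifies $\mathrm{opt}'$.

Now

$$f'_j\big(x;(\delta',\rho,q'),a\big)=\sum f_j^{b,b'}\big((\delta,\rho,q),a\big), \tag{6}$$

where the sum is over all $\delta,q,b,b'$ with $2(\mathrm{opt}+\delta)+b+b'=\mathrm{opt}'+\delta'$ and $2q+b\equiv q'\pmod Q$. The right side of (6) is a sum of $Q^2$ tables of width at most $R$, each with a linear transformation applied to its tag coordinate. This gives the required train. ∎

The next application of Lemma 10 returns to width $R$. The widths therefore do not accumulate over the phases.

In phase $0$ we have $w=0$ and $\mathrm{opt}=0$, so only the tags $(0,\rho,0)$ occur. By (1), with $X=x$,

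$$f_j\big(x;(0,\rho,0),a\big)=\big([y^\rho]\det Y[a]\big)\cdot\big([y^{r-\rho}]\det\tilde Y[a]\big), \tag{7}$$

where $[y^\rho]$ extracts the coefficient of $y^\rho$. Each factor has an explicit train of width $2^\kappa(N+1)$. It expands the determinant row by row, remembering the set of columns used so far and the $y$-degree still needed. Their product has a train of width $4^\kappa(N+1)^2$.

---

**Algorithm 2.** A minimum-delay run of a given cost.

**Input:** A schedule and an integer $r$.
**Output:** A run of cost $r$, or "none".

1. If $r\notin\{0,\dots,N\}$, return "none". Construct $\mathbb F$ and choose $x\in\mathbb F^M$ at random.
2. Set $\mathrm{opt}\leftarrow0$ and build the trains of phase $0$ from (7).
3. **For** $i=0,\dots,B-1$, apply Lemmas 10 and 11 to obtain the optimum and the trains of phase $i+1$.
4. Set $J\leftarrow\emptyset$ and $\omega\leftarrow((0,0,0),S_{\rm in})$. **For** $j=1,\dots,M$: **if** $\sigma_j(\omega)=0$ in phase $B$, add $j$ to $J$ and set $\omega\leftarrow\omega^+$.
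5. Return $J$ if it is a run of cost $r$, and "none" otherwise.

/* Return "none" at once if a step cannot be carried out, for example because a table is zero, a skeleton has order above $R$, or a matrix to be inverted is singular. */

---

Under the event of Lemma 9, Steps 2 and 3 compute the true tables. In Step 4 we maintain that $J$ is the head of a good run of excess $0$ whose current state is $\omega$. This holds at time $0$.

By (3) and (G1), $\sigma_j(\omega)\ne0$ exactly when some good run with state $\omega$ at time $j-1$ skips move $j$. If there is such a run, Lemma 6 attaches its tail to $J$, so skipping preserves the invariant. If there is none, the good run extending $J$ makes move $j$, and the invariant is again preserved. At the end, $J$ is a run of cost $r$ and minimum delay.

For every $x$, each phase takes $\mathrm{poly}(R,|\Sigma|,M,\kappa)$ operations on field elements and on integers of $O(B+\log Q)$ bits. By the bounds on $R$ and $\log|\mathbb F|$, the total time is $2^{O(\kappa)}\,\mathrm{poly}(|\Sigma|,M,N,B)$. This proves Lemma 3. ∎

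## 4 A $(1,1+\epsilon)$-Approximation Algorithm for Digraphs with Cycles

Let the vertices of $G$ be numbered $1,\dots,n$. An edge from $l$ to $j$ is *backward* if $j<l$, and it then *crosses* the cuts $i$ with $j\le i<l$. The *cutwidth* of the order is the largest number of backward edges crossing one cut. A topological order has cutwidth $0$. If deleting $p$ given edges makes $G$ acyclic, we obtain an order of cutwidth at most $p$.

The idea is to lend a token to each backward edge. The token may leave the edge at its end vertex, provided that another token later enters the edge at its start vertex.

**Lemma 12.** *Let $G$ have nonnegative integer costs of sum $C$, and let an order of cutwidth $p$ be given. For any integer $r\ge0$ for which a $k$-flow of cost exactly $r$ exists, one of minimum delay can be found with probability at least $3/4$ in time $2^{O(k+p)}\,\mathrm{poly}(L,C)$.*

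*Proof.* Build the places and blocks as in Section 2, and list the blocks in the given order. Associate the closed interval $[j,l]$ with a backward edge from $l$ to $j$. Every integer $i$ lies in at most $2p$ of these intervals, since each such edge crosses cut $i-1$ or cut $i$. Greedy interval coloring therefore divides the backward edges into at most $2p$ classes of pairwise disjoint intervals.

Consider a class $e_1,\dots,e_h$, listed from left to right. Add a new place $e_0$ to $S_{\rm in}$ and a new place $e_{h+1}$ to $S_{\rm out}$. For $1\le i\le h$, insert the *transfer move* $(e_{i-1},e_i)$ just before the block of the vertex that $e_i$ enters. Append the transfer move $(e_h,e_{h+1})$ at the end of the list. The schedule now has $\kappa\le k+2p$ tokens.

Let $\nu$ be the number of transfer moves, and let $H$ be one more than the total cost of all other moves. Give each transfer move cost $H$ and delay $0$. A run has cost $\nu H+r$ exactly when it makes all transfers and its other moves cost $r$ in total.

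The moves involving a backward edge $e$ from $l$ to $j$ occur in this order:

1. the transfer into $e$;
2. the moves out of $e$, in the block of $j$;
3. the moves into $e$, in the block of $l$;
4. the transfer out of $e$.

In a run that makes both transfers, $e$ is left in the block of $j$ exactly when it is entered in the block of $l$, and each happens at most once. Forward edges behave as in Lemma 4. So the edges entered by non-transfer moves form a $k$-flow, of cost $r$ and with the delay of the run.

Conversely, take a $k$-flow of cost $r$ and pair its entering and leaving places at each vertex. Make these moves and all transfers. A used backward edge is occupied before the block of $j$, empty before the block of $l$, and occupied again afterwards. An unused one stays occupied between its two transfers. Hence all moves are legal, and they form a run of cost $\nu H+r$.

The total cost of all moves is less than $(\nu+1)H$, which is polynomial in $L$ and $C$. Apply Lemma 3 with target cost $\nu H+r$. ∎

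We now use Lemma 12 in Step 2(b) of Algorithm 1. Deleting edges does not increase the cutwidth, so the proof of Theorem 5 gives the following.

**Theorem 13.** *Given a vertex order of cutwidth $p$, the $k$RSP problem has a randomized algorithm running in time $2^{O(k+p)}\,\mathrm{poly}(L,1/\epsilon)$. On a feasible instance, its paths always have total delay at most $D$. With probability at least $3/4$ their cost is at most $(1+\epsilon)c(OPT)$.*

For internally vertex-disjoint paths, a weaker hypothesis suffices. The *separation* of an order is the maximum, over $i$, of the number of vertices $j\le i$ that have an in-neighbor $l>i$. Its minimum over all orders is the directed pathwidth of $G$.

**Corollary 14.** *For internally vertex-disjoint paths, the guarantees of Theorem 13 hold*

*(a) in time $2^{O(k+p)}\,\mathrm{poly}(L,1/\epsilon)$, given an order of separation $p$;*

*(b) in time $2^{O(k)}n^{O(\tau+1)}\,\mathrm{poly}(L,1/\epsilon)$, if $G$ has directed treewidth at most $\tau$.*

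*Proof.* (a) Move $s$ to the front of the order and $t$ to the back. This does not increase the separation. Split every other vertex $j$ into an edge from $j^-$ to $j^+$ of zero cost and delay, where $j^-$ receives the entering edges and $j^+$ the leaving edges. Edge-disjoint paths in the new digraph correspond to internally vertex-disjoint paths in $G$.

Keep the vertices $j^+$ in the given order. If $j$ has no later in-neighbor, put $j^-$ just before $j^+$. Otherwise put $j^-$ just after $l^+$, where $l$ is the last in-neighbor of $j$. All original edges now point forward.

Suppose that the edge from $j^-$ to $j^+$ crosses backwards a cut lying between $i^+$ and the next vertex of the original order. Then either $j=i$, or $j\le i-1$ and $j$ has an in-neighbor $l\ge i$. So the cutwidth is at most $p+1$, and Theorem 13 applies.

(b) A *haven of order $h$* assigns to each vertex set $S$ with $|S|<h$ a strong component of $G-S$, such that enlarging $S$ yields a component contained in the previous one. A digraph with a haven of order $h$ has directed treewidth at least $h-1$ [9].

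It follows that every nonempty induced subgraph $G'$ has a set $S$ of at most $\tau+1$ vertices such that every strong component of $G'-S$ has at most $|V(G')|/2$ vertices. Otherwise, for each $S\subseteq V$ with $|S|\le\tau+1$, choose the strong component of $G-S$ containing the unique large component of $G'-S$. This would be a haven of order $\tau+2$. Exhaustive search finds a suitable $S$ in time $n^{O(\tau+1)}$.

Order the strong components of $G$ topologically. Within a component $G'$, put $S$ first and order $G'-S$ recursively. Every backward edge lies inside some component $G'$ of the recursion and enters its set $S$. The components that a given cut splits are nested, and their sizes halve at each level. The separation is thus at most $(\tau+1)(1+\log_2n)$, and (a) applies. ∎

Finally, we show what a polynomial dependence on $k$ would imply. In *minimum-weight exact bipartite matching*, the edges of a bipartite graph are red or blue and have nonnegative integer weights written in binary. The task is to find a lightest perfect matching with exactly $r$ red edges; see [3] for background on exact matching.

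**Proposition 15.** *Suppose that $k$RSP on acyclic digraphs, with $k$ part of the input, has a randomized $(1,1+\epsilon)$-approximation running in time $\mathrm{poly}(L,1/\epsilon)$. Then minimum-weight exact bipartite matching can be solved in randomized polynomial time.*

*Proof.* Let each side have $k$ vertices, and direct all edges from left to right. Join $s$ to the left side and the right side to $t$ by edges of zero cost and delay. Sets of $k$ edge-disjoint $st$-paths then correspond to perfect matchings.

Let $W$ exceed the total weight. A red edge of weight $w$ gets cost $1$ and delay $w$. A blue edge of weight $w$ gets cost $0$ and delay $w+W$. For $0\le T<W$, put $D=(k-r)W+T$.

Every feasible solution has at most $k-r$ blue edges, and hence cost at least $r$. A matching is feasible with cost $r$ exactly when it has $r$ red edges and weight at most $T$. With $\epsilon=1/(k+1)$, the approximation algorithm finds such a matching whenever one exists, since $(1+\epsilon)r<r+1$. Binary search on $T$, with repetition to reduce the error, completes the proof. ∎

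## 5 Conclusion

We gave a randomized $(1,1+\epsilon)$-approximation for the $k$RSP problem on acyclic digraphs in time $2^{O(k)}\,\mathrm{poly}(L,1/\epsilon)$. It extends to digraphs given with an order of small cutwidth and, for vertex-disjoint paths, to digraphs of bounded directed treewidth. The underlying algorithm minimizes a binary-encoded delay exactly, subject to an exact constraint on a small integer cost.

Three questions remain open: whether the scheme extends to arbitrary digraphs with an exponent independent of $k$, whether it can be derandomized, and whether the factor $2^{O(k)}$ can be made polynomial.

## References

1. Camerini, P.M., Galbiati, G., Maffioli, F.: Random pseudo-polynomial algorithms for exact matroid problems. Journal of Algorithms 13(2), 258–273 (1992)
2. Edmonds, J., Karp, R.M.: Theoretical improvements in algorithmic efficiency for network flow problems. Journal of the ACM 19(2), 248–264 (1972)
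3. El Maalouly, N.: Exact matching: algorithms and related problems. In: STACS 2023. arXiv:2203.13899
4. Fliess, M.: Matrices de Hankel. Journal de Mathématiques Pures et Appliquées 53, 197–222 (1974)
5. Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theoretical Computer Science 10(2), 111–121 (1980)
6. Guo, L.: Improved LP-rounding approximations for the k-disjoint restricted shortest paths problem. In: FAW 2014. LNCS, vol. 8497, pp. 94–104. Springer (2014)
7. Guo, L., Liao, K., Shen, H., Li, P.: Efficient approximation algorithms for computing k disjoint restricted shortest paths. arXiv:1504.05519 (2015)
8. Hassin, R.: Approximation schemes for the restricted shortest path problem. Mathematics of Operations Research 17(1), 36–42 (1992)
9. Johnson, T., Robertson, N., Seymour, P.D., Thomas, R.: Directed tree-width. Journal of Combinatorial Theory, Series B 82(1), 138–154 (2001)
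10. Li, C.L., McCormick, S.T., Simchi-Levi, D.: The complexity of finding two disjoint paths with min-max objective function. Discrete Applied Mathematics 26(1), 105–115 (1990)
11. Lindström, B.: On the vector representations of induced matroids. Bulletin of the London Mathematical Society 5, 85–90 (1973)
12. Lorenz, D.H., Raz, D.: A simple efficient approximation scheme for the restricted shortest path problem. Operations Research Letters 28(5), 213–219 (2001)
13. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica 7(1), 105–113 (1987)
14. Nisan, N.: Lower bounds for non-commutative computation. In: STOC 1991, pp. 410–418 (1991)
15. Orda, A., Sprintson, A.: Efficient algorithms for computing disjoint QoS paths. In: INFOCOM 2004, vol. 1, pp. 727–738 (2004)
16. Oseledets, I., Tyrtyshnikov, E.: TT-cross approximation for multidimensional arrays. Linear Algebra and its Applications 432(1), 70–88 (2010)
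17. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: FOCS 2000, pp. 86–92 (2000)
18. Schwartz, J.T.: Fast probabilistic algorithms for verification of polynomial identities. Journal of the ACM 27(4), 701–717 (1980)
19. Shoup, V.: New algorithms for finding irreducible polynomials over finite fields. Mathematics of Computation 54(189), 435–447 (1990)
20. Slivkins, A.: Parameterized tractability of edge-disjoint paths on directed acyclic graphs. SIAM Journal on Discrete Mathematics 24(1), 146–157 (2010)
21. Zhao, J., Tao, B., Xiao, M.: Exact algorithms for capacitated (p,q)-flexible s–t connectivity with nonlinear costs and multiple budgets. arXiv:2612.36151 (2026)
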